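# Black Box Probabilistic Numerics is Asymptotically Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

*Black box probabilistic numerics* infers the exact answer to a numerical problem from the final outputs of a traditional method, run at several resolutions. It avoids nonlinear conditioning by postulating a Gaussian model for those outputs. This raises two questions: does the model approximate the inference it replaces, and how much accuracy is lost by ignoring the method's internal calculations? We answer both for nonlinear ordinary differential equations. Take any explicit Runge–Kutta method of order at least two, extrapolate it at $M$ neighbouring resolutions placed at random, and report a Student-$t$ distribution. Under a Matérn prior of any smoothness $\nu>3/2$ on the vector field, (1) the credible intervals have asymptotically exact coverage, and (2) the exact nonlinear posterior given the extrapolated values is asymptotically that of a normal location–scale model, and lies within $O(M^{-1/2})$ of the reported distribution. Without any prior, (3) the point estimate attains the rate that is optimal among *all* randomised algorithms, simultaneously for every Hölder smoothness $s>1$. With a method of order one, no black box algorithm attains this rate.

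## 1 Introduction

*Probabilistic numerics* (PN) describes the error of a computation by a probability distribution [1]. A PN method is *Bayesian* if this distribution is obtained by conditioning a prior on what was computed [2]. For nonlinear *ordinary differential equations* (ODEs) such conditioning is generally intractable, and the exact construction of [3] needs a solvable Lie algebra of symmetries. Practical solvers instead perturb a traditional integrator [4, 5] or use approximate Gaussian filtering [6, 7]. Their theory mainly concerns rates of convergence, and their calibration is usually assessed by simulation [8]. Bernstein–von Mises theorems were recently obtained for nonlinear partial differential equations [9], in a setting where the data already contain Gaussian observation noise.

Teymur et al. [10] proposed *black box probabilistic numerics* (BBPN), which fits a *Gaussian process* (GP) to the final outputs $q(h)$ of an existing solver and extrapolates to $h=0$. Related models appear in [11]. Later work established higher orders of acceleration and treated several discretisation parameters [12, 13]. In this literature the regularity of $h\mapsto q(h)$ is a hypothesis, and accuracy is measured against the underlying solver. To our knowledge, BBPN has not been compared with the exact posterior of a nonlinear problem, nor with the best algorithm that is allowed to open the box.

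This article makes both comparisons. We give a single BBPN method for ODEs, which is told neither the smoothness of the problem nor the order of the solver, and prove that:

1. it is asymptotically exactly calibrated (Theorem 3);
2. its Gaussian model is the asymptotically correct one, although the data are noiseless and nonlinear in the vector field (Theorem 5);
3. its rate of convergence is optimal among all algorithms, and a solver admits such a black box method if and only if its order is at least two (Theorem 6).

The first two results concern vector fields of finite smoothness drawn from a GP. The third is a worst-case result. All three are for fixed-step Runge–Kutta methods.

Section 2 identifies the part of the error that extrapolation cannot remove. Section 3 defines the method, Section 4 states the theorems, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 What Extrapolation Leaves Behind

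Consider $y'=f(y)$ on $[0,1]$, with $y(0)\in\mathbb R^d$ given. The quantity of interest is $q^*=\lambda_1\cdot y(1)$ for a unit vector $\lambda_1$. Time-dependent fields are included by adding $t$ to the state. For $s>1$ write $s=r+\rho$, with $r$ an integer and $0<\rho\le1$. Let $\mathcal F_s$ be a fixed ball, centred at zero, in the space $C^{r,\rho}$ of vector fields with bounded derivatives up to order $r$ and $\rho$-Hölder $r$th derivative.

An explicit Runge–Kutta method has the one-step map
$$
\Psi_h(x)=x+h\sum_i b_i f(X_i),\qquad X_i=x+h\sum_{j<i}a_{ij}f(X_j).
$$
We assume throughout that $\sum_i b_i=1$ and $c_i:=\sum_j a_{ij}\in[0,1]$. The method has order at least two when $\sum_i b_ic_i=1/2$, and order one otherwise. For $h=1/n$, its output is $q(h)=\lambda_1\cdot\Psi_h^n(y(0))$.

Richardson extrapolation [14] succeeds because $q(h)$ is nearly a polynomial in $h$, by a theorem of Gragg [15, 16]. We need to describe the remainder. Let $\lambda$ solve the adjoint equation $\lambda'=-\nabla f(y)^\top\lambda$ with $\lambda(1)=\lambda_1$. Let $g$ be $\lambda\cdot y^{(r+1)}$ minus the affine function that agrees with it at $t=0$ and $t=1$. With $\tilde B_r$ the periodic Bernoulli function, put
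$$
K(x)=-\frac1{r!}\sum_i b_i\tilde B_r(c_i-x)=\sum_{k\ne0}\frac{\beta_k\,\mathrm e^{-2\pi\mathrm ikx}}{(2\pi\mathrm ik)^r},\qquad \beta_k=\sum_i b_i\mathrm e^{2\pi\mathrm ikc_i}. \tag{1}
$$

**Proposition 1.** *Let $s>1$ and $\kappa=\min(s-1,1)$. For each $f\in\mathcal F_s$ there is a polynomial $P$ of degree at most $r+1$, with $P(0)=q^*$, such that $q(1/n)=P(1/n)+O(n^{-s})$. If the order is at least two, $P$ can be chosen so that*
$$
q(1/n)=P(1/n)+A(n)+O(n^{-s-\kappa}),\qquad A(n)=n^{-r}\int_0^1K(nt)\,g(t)\,\mathrm dt. \tag{2}
$$
*The constants are uniform over $\mathcal F_s$.*

The proof is in Appendix A. The *aliasing term* $A(n)$ reads the Fourier coefficients of one fixed function at the multiples of $n$. Unrelated values of $n$ read different coefficients, which is why a deterministic solver can behave like a source of independent noise.

Reducing aliasing by randomising the number of nodes is an idea of Bakhvalov [17] for periodic integration; see [18, 19] for recent developments. The aliasing of stationary processes under quadrature is also classical [20]. The additional difficulties here are that the solver evaluates $f$ off the true trajectory, and that the trajectory depends on $f$.

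## 3 Methodology

### 3.1 Notation and Setup

**Definition 2.** A *black box algorithm* selects step counts, possibly at random and adaptively. For each one it observes only the final state of the Runge–Kutta method, and it then returns an estimate of $q^*$. Its cost is the total number of steps.

An unrestricted algorithm may instead evaluate $f$ and its derivatives anywhere. For $d\ge2$ and a budget of $N$ evaluations, the smallest worst-case error over $\mathcal F_s$ has order
$$
N^{-s}\ \text{(deterministic algorithms)},\qquad N^{-s-1/2}\ \text{(randomised algorithms, root mean square)}. \tag{3}
$$
See Kacewicz [21], Heinrich and Milla [22] and Daun [23]. The optimal randomised algorithms in [22, 23] are purpose-built for a given $r$ and use fresh randomness in every step.

### 3.2 Extrapolation with a Coin

For $n\ge1$ let $n_j=\lfloor2^{-j}n\rfloor$, $0\le j\le\lfloor\log_2n\rfloor$. Interpolate the points $(1/n_j,q(1/n_j))$ by a polynomial and evaluate it at zero:
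$$
R(n)=\sum_jw_j(n)\,q(1/n_j),\qquad w_j(n)=\prod_{i\ne j}(1-n_i/n_j)^{-1}.
$$
This costs fewer than $2n$ steps. Since $n_j\ge2n_{j+1}$ and $\prod_{m\ge1}(1-2^{-m})^{-2}<12$,
$$
|w_j(n)|\le12\cdot2^{-j(j+1)/2}. \tag{4}
$$
By dominated convergence, $w_j(n)$ tends to a limit $w_j^\infty$ as $n\to\infty$, and $\sum_jw_j^\infty=1$.

Let $N=2^J$ and draw $n$ uniformly from $\{N,\dots,2N-1\}$. Equivalently, start from one step and, $J$ times, double the step count and add the outcome of a coin toss. Without the coin this is Romberg's sequence. Fix $M\ge2$. The dataset is
$$
D=(R_1,\dots,R_M),\qquad R_\ell=R(n^{(\ell)}),\qquad n^{(\ell)}=n+(\ell-1)2^{\lfloor J/2\rfloor}. \tag{5}
$$
Its cost is $O(N)$ for fixed $M$.

### 3.3 Gaussian Process Model

Following [10], we model the extrapolated method as $Q(h)=Q^*+E(h)$.

**Prior for $Q^*$:** We use a flat prior.

**Prior for $E$:** Over the narrow range of resolutions in (5), $E$ is Gaussian white noise. Its standard deviation has the usual scale-invariant prior.

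**Output:** Let $\bar R$ and $\hat\sigma^2$ be the sample mean and unbiased sample variance of $D$. The posterior $\Pi_{\rm BB}(\cdot\mid D)$ for $Q^*$ is the law of $\bar R+\hat\sigma M^{-1/2}t_{M-1}$, where $t_{M-1}$ is a Student variable. Write $I_\alpha$ for its central $1-\alpha$ credible interval.

## 4 Theoretical Assessment

**Default setting:** In Sections 4.1 and 4.2 the solver has order at least two and the equation is $y'=f(t,y)$. The $d$ components of $f$ are independent GPs on $\mathbb R^{1+d}$. Their means are smooth and grow at most linearly. They share an isotropic Matérn covariance with smoothness $\nu>3/2$ and arbitrary amplitude and length-scale. The method uses none of these parameters.

**Performance metrics:** Put $x_D(q)=\sqrt M(q-\bar R)/\hat\sigma$. Then $x_D(q^*)$ is a signed analogue of the *surprise* of [10]. We compare two distributions for $q^*$ on the scale of the error bar, using
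$$
\operatorname{dist}_D(\pi,\pi')=\sup_\varphi\Big|\int\varphi(x_D(q))\,(\pi-\pi')(\mathrm dq)\Big|,
$$
where $\varphi$ ranges over 1-Lipschitz functions bounded by one.

### 4.1 Calibration

**Theorem 3.** *(a) Let $n\to\infty$ along any deterministic sequence, with $J=\lfloor\log_2n\rfloor$ and $\varepsilon=n^{-\nu-1/2}$. There are scales $\sigma_n=\sigma_n(f)$, almost surely bounded away from zero and infinity, and random vectors $Z\sim\mathcal N(0,I_M)$ depending on $n$, such that*
$$
R_\ell=q^*+\varepsilon\sigma_n\big(Z_\ell+o_P(1)\big),\qquad\ell=1,\dots,M.
$$
*In particular, $x_D(q^*)$ converges in distribution to $t_{M-1}$.*

*(b) If $n$ is drawn as in Section 3.2, then $\mathbb P(q^*\in I_\alpha\mid f)\to1-\alpha$ in probability as $J\to\infty$.*

The proof is in Appendix B. Part (b) says more than calibration on average over problems. For all but a vanishing fraction of individual vector fields, the coverage over the coin tosses alone is close to nominal. This conclusion passes to mixtures over the Matérn parameters, and to any prior absolutely continuous with respect to such a mixture.

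**Remark 4.** The proof also identifies the kernel of the raw error. For Heun's method, the variables $N^{\nu+1/2}(q-P)(1/(aN))$, $a=1,2,\dots$, converge jointly to a scale mixture of centred Gaussians with covariance proportional to
$$
\operatorname{lcm}(a,a')^{-2\nu-1}.
$$
Once the polynomial trend is removed, two runs are therefore correlated through the common factors of their step counts rather than through the distance between their step sizes. Along a doubling sequence the kernel reduces to $\min(h,h')^{2\nu+1}$, a form postulated in [11].

### 4.2 Agreement with Exact Bayesian Inference

Let $\Pi(\cdot\mid D)$ be the exact conditional law of $q^*$ given $D$ under the prior on $f$. We compare it with the posterior $\tilde\Pi$ for $q^*$ in the normal location–scale model
$$
\tilde D=q^*\mathbf 1+\varepsilon\sigma_n\tilde Z,\qquad\tilde Z\sim\mathcal N(0,I_M)\text{ independent of }f, \tag{6}
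$$
where $(q^*,\sigma_n)$ has the prior induced by $f$.

**Theorem 5.** *Let $n\to\infty$ along any deterministic sequence, with $M$ fixed.*

*(a) The total variation distance between the laws of $D$ and $\tilde D$ tends to zero, and*
$$
\mathbb E\operatorname{dist}_D\big(\Pi(\cdot\mid D),\tilde\Pi(\cdot\mid D)\big)\to0.
$$

*(b) For an absolute constant $C$,*
$$
\limsup_{n\to\infty}\ \mathbb E\operatorname{dist}_D\big(\Pi(\cdot\mid D),\Pi_{\rm BB}(\cdot\mid D)\big)\le CM^{-1/2}.
$$

The proof is in Appendix C. In the limit, the nonlinear problem affects inference only through a prior on two numbers. BBPN replaces that prior with a reference prior, and part (b) bounds the effect of doing so. Theorem 3 alone does not imply this, since noiseless data could carry information in digits that a central limit theorem ignores.

### 4.3 The Price of the Black Box

**Theorem 6.** *Let $s>1$.*

*(a) If the solver has order at least two, then*
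$$
\sup_{f\in\mathcal F_s}\big(\mathbb E|\bar R-q^*|^2\big)^{1/2}\le CN^{-s-1/2}.
$$

*(b) If the solver has order one and $d\ge3$, every black box algorithm with expected cost at most $N$ has worst-case root mean square error at least $cN^{-s}$ over $\mathcal F_s$. The estimate $\bar R$ attains this rate.*

*The constants $C,c>0$ do not depend on $N$.*

The proof is in Appendix D. By (3), the final outputs of Heun's method give a better worst-case rate than any deterministic algorithm, including any Gaussian ODE filter. They match the best randomised rate for every $s>1$ at once. Universality of this kind was known for integration [24]. Euler's method, one of the solvers tested in [10], loses exactly half an order however its outputs are processed.

**Remark 7.** The number of coin tosses is optimal up to an additive constant. If an algorithm uses $b$ tosses and $O(N)$ evaluations, fixing one outcome and applying (3) shows that its worst-case root mean square error is at least $c2^{-b/2}N^{-s}$. The optimal rate thus requires $b\ge\log_2N-O(1)$.

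## 5 Discussion

For ODEs of finite smoothness, the Gaussian model in BBPN can be derived from the problem itself. It consists of a polynomial trend and a noise term that decorrelates between unrelated resolutions. The resulting method is calibrated and approximates exact Bayesian inference, and its convergence rate cannot be improved by opening the box.

These conclusions have limits. They are asymptotic, and optimality concerns rates rather than constants. The posterior in Theorem 5 conditions on the extrapolated values, not on every individual run. Coverage is not asserted for every fixed vector field. In particular, an analytic field such as Lotka–Volterra lacks the roughness that drives Theorem 3, and $I_\alpha$ should not be relied on there. The smooth error models of [12, 13] address that regime. Multistep methods, adaptive step sizes, partial differential equations and priors with $\nu\le3/2$ remain to be treated.

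# Supplementary Material

## A Proof of Proposition 1

Write $h=1/n$ and $t_k=kh$. All bounds are uniform over $f\in\mathcal F_s$ and over $t$ in bounded intervals.

### A.1 A Calculus of Expansions

We use the Euler–Maclaurin formula: for $F\in C^k[0,1]$, $k\ge1$ and $c\in[0,1]$,
$$
F(c)-\int_0^1F=\sum_{j=1}^k\frac{B_j(c)}{j!}\big[F^{(j-1)}\big]_0^1-\frac1{k!}\int_0^1\tilde B_k(c-x)F^{(k)}(x)\,\mathrm dx. \tag{7}
$$
For $k\ge0$ let $\mathcal E_k$ be the class of functions
$$
u(h,t)=\sum_{j=0}^kh^ju_j(t)+O(h^{k+\rho}),\qquad u_j\in C^{k-j,\rho}_{\rm loc}.
$$
These classes have four properties.

- **(E1)** $\mathcal E_k$ is closed under products and contains $\mathcal E_{k+1}$. The class $h\mathcal E_k$ consists of the elements of $\mathcal E_{k+1}$ with $u_0=0$.
- **(E2)** If $u\in\mathcal E_k$, then $u(h,t+ch)\in\mathcal E_k$.
- **(E3)** If $u\in\mathcal E_r$, then $f(u)\in\mathcal E_r$.
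- **(E4)** If $u\in\mathcal E_k$, then $h\sum_{l<n}u(h,t_l)$ is a polynomial in $h$ of degree at most $k$, plus $O(h^{k+\rho})$.

Property (E1) is immediate, and (E2) is Taylor's formula for each $u_j$. For (E3), expand $f$ about $u_0$. The $m$th term $\nabla^mf(u_0)[(u-u_0)^m]/m!$ lies in $h^m\mathcal E_{r-m}$, and the remainder is $O(h^s)$. For (E4), apply (7) with $c=0$ to each $u_j$ on each cell. The remainder gains a factor $h^\rho$ because the Bernoulli function has mean zero. The coefficient $u_k$ needs only its Hölder bound.

### A.2 The Polynomial Part

We follow the induction of [16], keeping track of regularity. We seek $Y(t)=y(t)+\sum_{j=1}^rh^jy_j(t)$, with $y_j\in C^{r+1-j,\rho}_{\rm loc}$ and $y_j(0)=0$, whose defect
$$
\delta(t)=\Psi_h(Y(t))-Y(t+h)
$$
is $O(h^{s+1})$. For any $Y$ of this form, (E1)–(E3) show that the stage values and $\delta$ lie in $\mathcal E_{r+1}$.

For $Y=y$ the coefficients of $h^0$ and $h^1$ in $\delta$ vanish. Suppose that $y_1,\dots,y_{j-1}$ remove all coefficients up to $h^j$, and let $G_j\in C^{r-j,\rho}_{\rm loc}$ be the coefficient of $h^{j+1}$. Adding $h^jy_j$ changes $\delta$ by $h^{j+1}(\nabla f(y)y_j-y_j')+o(h^{j+1})$. So we solve $y_j'=\nabla f(y)y_j+G_j$, and the solution has the required regularity. After step $j=r$ we have $\delta=O(h^{s+1})$.

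By Gronwall's inequality, $\Delta_k:=\Psi_h^k(y(0))-Y(t_k)=O(h^s)$. This proves the first assertion.

### A.3 The Aliasing Term

Now let the order be at least two. Then $G_1=(\sum_ib_ic_i-\frac12)y''=0$, so $y_1=0$. The stage value $X_i$ started from $Y(t)$ has the same first two coefficients as $y(t+c_ih)$. Hence $X_i=y(t+c_ih)+h^2u_i$ with $u_i\in\mathcal E_{r-1}$, and
$$
f(X_i)=y'(t+c_ih)+\sum_{m=1}^r\frac{h^{2m}}{m!}\nabla^mf(y(t+c_ih))[u_i^m]+O(h^{2s}).
$$
The $m$th term lies in $h^{2m}\mathcal E_{r-m}\subset h^2\mathcal E_{r-1}$. The remainder also lies in $h^2\mathcal E_{r-1}$, since $2s\ge s+1$.

Apply (7) to $y'$ on $[t_k,t_{k+1}]$. The term $j=1$ drops out because $\sum_ib_iB_1(c_i)=0$, and we obtain
$$
\delta(t_k)=h^r\int_{t_k}^{t_{k+1}}K(nu)\,y^{(r+1)}(u)\,\mathrm du+h^2\big(W(t_{k+1})-W(t_k)\big)+h^3V(t_k). \tag{8}
$$
Here $V,W\in\mathcal E_{r-1}$, with $h^2W=\sum_{j=2}^rh^j\big(\sum_ib_iB_j(c_i)\,y^{(j)}/j!-y_j\big)$.

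Since $\nabla f$ is $\kappa$-Hölder,
$$
\Delta_{k+1}=\big(I+h\nabla f(y(t_k))+O(h^{1+\kappa})\big)\Delta_k+\delta(t_k),
$$
and $\lambda(t_{k+1})^\top(I+h\nabla f(y(t_k)))=\lambda(t_k)^\top+O(h^{1+\kappa})$. Summing over $k$ gives
$$
q(h)=\lambda_1\cdot Y(1)+\sum_{k<n}\lambda(t_{k+1})\cdot\delta(t_k)+O(h^{s+\kappa}).
$$

Call a quantity *regular* if it is a polynomial in $h$ of degree at most $r+1$ with no constant term, plus $O(h^{s+1})$. Then $\lambda_1\cdot Y(1)-q^*$ is regular. Since $\lambda\in C^{r,\rho}_{\rm loc}$, the contribution of $V$ in (8) is regular by (E4). Summation by parts turns the contribution of $W$ into
$$
h^2[\lambda\cdot W]_0^1-h^3\sum_{k<n}\frac{\lambda(t_k+h)-\lambda(t_k)}h\cdot W(t_k).
$$
This is regular because the difference quotient lies in $\mathcal E_{r-1}$.

In the contribution of the integral in (8), replace $\lambda(t_{k+1})$ by $\lambda(u)$. The difference is
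$$
h^{r+1}\int_0^1(1-x)K(x)\,\mathrm dx\int_0^1\lambda'\cdot y^{(r+1)}\,\mathrm dt+O(h^{s+1}),
$$
which is regular. What remains is $h^r\int_0^1K(nt)\,\lambda\cdot y^{(r+1)}\,\mathrm dt$. It differs from $A(n)$ by a constant multiple of $h^{r+1}$, because $\int_0^1K(nt)\,\mathrm dt=0$ and $\int_0^1tK(nt)\,\mathrm dt=h\int_0^1xK(x)\,\mathrm dx$. This proves (2). ∎

## B Proof of Theorem 3

### B.1 Splitting the Prior

Since $\nu>3/2$, we can choose a non-integer $s\in(3/2,\nu)$ and a small $\eta>0$ with $(1-\eta)(s+\kappa)>\nu+\frac12$. Put
$$
L=N^{1-\eta},\qquad N_1=N^{1-\eta/2}.
$$
A quantity is *negligible* if it is $O_P(L^{-s-\kappa})$, and hence $o_P(\varepsilon)$.

Write $z(t)=(t,y(t))$, and let $\lambda$ denote the $y$-component of the adjoint. The $t$-component does not enter $A(n)$, because $z^{(r+1)}=(0,y^{(r+1)})$.

Almost surely $f$ is locally $C^{r,\rho}$ and grows at most linearly, so $z$ exists for all time. The stage values converge uniformly to the trajectory as $n\to\infty$, as one sees by cutting $f$ off away from it. Thus one random ball contains $z([-1,2])$ and all stage values of all runs, with a margin. Cutting $f$ off outside this ball shows that Proposition 1 holds with almost surely finite constants. Norms of fields below are taken on this ball.

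Split the spectral representation of the field at frequency $L$, giving $f=f^L+f^H$. The two parts are independent, and the mean is included in $f^L$. The Matérn spectral density decays with exponent $2\nu+d+1$. Hence $\nabla^jf^H$ has variance $O(L^{2(j-\nu)})$, and its increments over distance $\tau$ have variance $O(\tau^{2\theta}L^{2(j+\theta-\nu)})$ whenever $0<\theta\le1$ and $j+\theta<\nu$. Kolmogorov's criterion gives
$$
\|f^H\|_\infty=O_P(L^{-s}),\qquad\|\nabla f^H\|_\infty=O_P(L^{1-s}),\qquad\|f^H\|_{C^{r,\rho}}=O_P(1). \tag{9}
$$
In the same way, $\|\nabla^mf^L\|_\infty=O_P(L^m)$ for every $m\ge0$.

Let $z^L$ and $\lambda^L$ be the trajectory and adjoint for $f^L$. By (9) and Gronwall's inequality,
$$
\|z-z^L\|_{C^1}=O_P(L^{-s}),\qquad\|\lambda-\lambda^L\|_{C^1}=O_P(L^{-\kappa}). \tag{10}
$$

Call a function *slow* if its derivatives of order $m$ are uniformly $O_P(L^m)$ for every $m\ge0$. Products and smooth functions of slow functions are slow. So is the composition of a slow function with a map whose derivative is slow. Differentiating their equations repeatedly shows that $(z^L)'$ and $\lambda^L$ are slow.

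Let $\chi$ be a deterministic slow cutoff, compactly supported in $(0,1)$, equal to one on $[2/L,1-2/L]$ and monotone near each end. Put
$$
p=\chi\lambda^L,\qquad F=f^H\circ z^L,\qquad\Lambda_n(G)=n^{-r}\int_0^1K(nt)\,p(t)\cdot G^{(r)}(t)\,\mathrm dt.
$$
Given $f^L$, the process $F$ is exactly Gaussian and $\Lambda_n$ is a fixed linear functional.

### B.2 Linearisation

**Lemma 8.** *Uniformly over $n\ge N_1$, the difference $A(n)-\Lambda_n(F)$ is negligible.*

*Proof.* The function $K$ has bounded periodic antiderivatives of all orders. So if $G$ is slow and compactly supported in $(0,1)$, integration by parts gives
$$
\int_0^1K(nt)G(t)\,\mathrm dt=O_P((L/n)^m)\quad\text{for every }m, \tag{11}
$$
which is negligible.

We make three changes to $A(n)$. First, multiply $g$ by $\chi$. Since $g$ is $\rho$-Hölder and vanishes at both ends, this costs $O_P(n^{-r}L^{-1-\rho})$. Second, restore the affine function subtracted in defining $g$, at negligible cost by (11). Third, replace $\lambda$ by $\lambda^L$. Since $K$ has mean zero, this costs at most a constant times $n^{-r}$ times the average oscillation of $\chi(\lambda-\lambda^L)\cdot y^{(r+1)}$ over the $n$ cells. By (10) and the bounded variation of $\chi$, the cost is $O_P(n^{-s}L^{-\kappa})$. Hence $A(n)-\Lambda_n(y')$ is negligible.

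The derivatives of $K$ of order less than $r$ are bounded, and the $r$th is a periodic measure. Integrating by parts $r$ times therefore gives $|\Lambda_n(G)|\le O_P(1)\|G\|_\infty$, uniformly over $G\in C^r$ and $n\ge N_1$.

Mollify $z$ at scale $1/L$, using a compactly supported smooth kernel whose moments of orders $1,\dots,r+1$ vanish. The result $\tilde z$ has slow derivative, and $\|z-\tilde z\|_\infty=O_P(L^{-s-1})$. By (9) and (10),
$$
y'=f^L\circ z+f^H\circ z=f^L\circ\tilde z+F+O_P(L^{-s-1}+L^{1-2s})
$$
uniformly on $[0,1]$. The last term is negligible. The first is slow, so its image under $\Lambda_n$ is negligible by (11). ∎

### B.3 Covariance

For $|\omega|\ge N_1$ let $p_\omega=(1-(\mathrm i\omega)^{-1}\partial_t)^rp$. These functions are uniformly slow, and $p_\omega-p=O_P(L/|\omega|)$. Also set $p_0=\lambda^L$. Define
$$
\xi(\omega)=\int_0^1\mathrm e^{-\mathrm i\omega t}\,p_\omega(t)\cdot F(t)\,\mathrm dt.
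$$
By (1) and integration by parts, $\Lambda_n(F)=\sum_{k\ne0}\beta_k\,\xi(2\pi kn)$.

**Lemma 9.** *There is a constant $c_*>0$ such that, with $v(u)=c_*|\lambda(u)|^2|z'(u)|^{2\nu}$,*
$$
\mathbb E\big[\xi(\omega)\overline{\xi(\omega')}\mid f^L\big]=|\omega|^{-2\nu-1}\Big(\int_0^1\mathrm e^{-\mathrm i(\omega-\omega')u}v(u)\,\mathrm du+o_P(1)\Big).
$$
*This holds uniformly over $|\omega|\ge|\omega'|\ge N_1$, and over $|\omega|\ge N_1$ with $\omega'=0$.*

*Proof.* Let $\vartheta(\tau)=|\tau|^{2\nu}$ for $\nu\notin\mathbb N$, and $\vartheta(\tau)=\tau^{2\nu}\log|\tau|$ otherwise. The Matérn covariance has the form $\vartheta(|x|)a_0(|x|^2)+b_0(|x|^2)$, with $a_0,b_0$ entire and $a_0(0)\ne0$ [20]. The covariance of $f^H$ differs from it by a slow function. Moreover
$$
|z^L(t)-z^L(u)|=|t-u|\,\Big|\int_0^1(z^L)'(u+\theta(t-u))\,\mathrm d\theta\Big|.
$$
The last factor is at least one, because of the time coordinate, and is therefore slow. So the conditional covariance of each component of $F$ is
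$$
\vartheta(t-u)\,a(t,u)+b(t,u),
$$
where $a,b$ are slow and $a(u,u)=a_0(0)|(z^L)'(u)|^{2\nu}$.

A slow, compactly supported integrand has Fourier transform $O_P((L/|\omega|)^m)$ for every $m$. This is $o_P(|\omega|^{-2\nu-1})$ uniformly over $|\omega|\ge N_1$. Integrating first in $t$ therefore disposes of $b$.

For the singular part we use the classical formula [25]
$$
\int\mathrm e^{-\mathrm i\omega\tau}\vartheta(\tau)G(\tau)\,\mathrm d\tau=c_\nu|\omega|^{-2\nu-1}\big(G(0)+O(|\omega|^{-1})\big),\qquad c_\nu\ne0,
$$
which is uniform over bounded subsets of $C_c^\infty$. For slow $G$ supported in $[-1,1]$, it holds with $O_P(L/|\omega|)$ in place of $O(|\omega|^{-1})$. To see this, split $G$ with a smooth cutoff at $|\tau|\asymp1/L$. The outer part of $\vartheta G$ is slow. In the inner part substitute $\tau=x/L$ and apply the formula at frequency $\omega/L$. For integer $\nu$ the substitution produces an extra term containing $\tau^{2\nu}\log L$, which is slow.

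Put $t=u+\tau$ and take $G(\tau)=p_\omega(u+\tau)\cdot\overline{p_{\omega'}(u)}\,a(u+\tau,u)$. By (10), $c_\nu G(0)$ converges to $v$ in $L^1(\mathrm du)$, in probability and uniformly in the frequencies, with $c_*=c_\nu a_0(0)$. Integrating in $u$ gives the claim. Finally $c_*\ne0$, and taking $\omega=\omega'$ shows that $c_*>0$. ∎

Note that $v$ is continuous and strictly positive, since $\lambda$ solves a linear equation and $\lambda(1)\ne0$.

### B.4 The Limiting Law

Let $N\le n<4N$. Extrapolation reproduces $P$ once $J\ge r+1$. By (4), the levels with $n_j<N_1$ have total weight smaller than any power of $1/N$. Proposition 1 and Lemma 8 therefore give
$$
R(n)=q^*+\Xi(n)+o_P(\varepsilon),\qquad\Xi(n)=\sum_{j:\,n_j\ge N_1}\ \sum_{k\ne0}w_j(n)\,\beta_k\,\xi(2\pi kn_j). \tag{12}
$$
Given $f^L$, the variables $\Xi(n)$ are jointly centred Gaussian.

Expand the conditional covariance of $\Xi(n)$ and $\Xi(n')$ using Lemma 9. The term indexed by $(j,k,j',k')$ is at most
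$$
O_P(\varepsilon^2)\,2^{-j(j+1)/2-j'(j'+1)/2}\big(2^{j+j'}/|kk'|\big)^{\nu+1/2},
$$
with one common $O_P$ factor. This is summable, so limits may be taken term by term. By the Riemann–Lebesgue lemma, a term is $o_P(\varepsilon^2)$ whenever $|kn_j-k'n'_{j'}|\to\infty$.

**Unrelated resolutions:** Suppose that
$$
|an-a'n'|\to\infty\quad\text{for all positive integers }a,a'. \tag{13}
$$
Then every term is $o_P(\varepsilon^2)$, and so is the covariance. Distinct resolutions in (5) satisfy (13). The difference is $(a-a')n+O(\sqrt N)$ when $a\ne a'$, and a nonzero multiple of $2^{\lfloor J/2\rfloor}$ when $a=a'$.

**Equal resolutions:** Write $n_j=2^{-j}n-\theta_j$ with $\theta_j\in[0,1)$. When $n'=n$, only terms with $k2^{-j}=k'2^{-j'}$ survive. Grouping them by this common value $x$ shows that the variance is $n^{-2\nu-1}(\sigma_n^2+o_P(1))$, where
$$
\sigma_n^2=\sum_{x}|2\pi x|^{-2\nu-1}\int_0^1|\gamma(x,u)|^2v(u)\,\mathrm du,\qquad
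\gamma(x,u)=\sum_{j\ge0:\,2^jx\in\mathbb Z}w_j^\infty\beta_{2^jx}\,\mathrm e^{2\pi\mathrm i\,2^jx\theta_ju},
$$
and $x$ ranges over the nonzero dyadic rationals. By the same domination, this expression is a continuous function of $(\theta_j)$ on the compact space $[0,1]^{\mathbb N}$.

It is also strictly positive. For integer $x$, $\gamma(x,u)$ is a Fourier coefficient of the finite signed measure on the circle with mass $w_j^\infty b_i$ at $2^j(c_i+\theta_ju)$. This measure is purely atomic and has total mass one. If all its coefficients with $x\ne0$ vanished, it would be Lebesgue measure, a contradiction. Compactness now gives $0<\inf_n\sigma_n\le\sup_n\sigma_n<\infty$.

**Part (a):** The resolutions in (5) share their last $\lfloor J/2\rfloor$ binary digits, and their ratios tend to one. Hence $\sigma_{n^{(\ell)}}-\sigma_n\to0$. Writing $\Xi=(\Xi(n^{(\ell)}))_{\ell\le M}$, we obtain
$$
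\Sigma:=\varepsilon^{-2}\operatorname{Cov}(\Xi\mid f^L)=\sigma_n^2I_M+o_P(1). \tag{14}
$$
Set $Z=\varepsilon^{-1}\Sigma^{-1/2}\Xi$. On the event that $\Sigma$ is singular, whose probability tends to zero, use an independent standard normal vector instead. Then $Z\sim\mathcal N(0,I_M)$ given $f^L$, and (12) proves (a).

**Part (b):** Let $\pi_J=\mathbb P(q^*\in I_\alpha\mid f)$. Part (a), applied conditionally on the coins, gives $\mathbb E\pi_J\to1-\alpha$. Now draw $n$ and $n'$ independently. For fixed $a,a'$ we have $\mathbb P(|an-a'n'|\le N^{3/4})=O(N^{-1/4})$, which is summable in $J$. Almost surely, therefore, every pair among the $2M$ resolutions satisfies (13). The argument for (a) then shows that the two surprises converge to independent $t_{M-1}$ variables. Thus $\mathbb E\pi_J^2\to(1-\alpha)^2$, and $\pi_J\to1-\alpha$ in $L^2$. ∎

For Remark 4, Heun's method has $\beta_k=1$. In the covariance of $\Lambda_{aN}(F)$ and $\Lambda_{a'N}(F)$, only the terms with $ka=k'a'$ survive. Their sum is asymptotic to $2\zeta(2\nu+1)\,(2\pi N\operatorname{lcm}(a,a'))^{-2\nu-1}\int_0^1v$.

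## C Proof of Theorem 5

We condition on everything except $Z$ and show that the data are then a nearly affine function of $Z$ in the $C^1$ sense. Obtaining total variation limits from such finite-dimensional slices is the stratification method of [26].

### C.1 Isolating the Noise

Define
$$
\phi_\ell(x)=\mathbb E[Z_\ell f^H(x)\mid f^L],\qquad f^\perp=f^H-\sum_\ell Z_\ell\phi_\ell,
$$
and let $\mathcal G$ be generated by $(f^L,f^\perp)$. By conditional Gaussianity, $Z$ is independent of $\mathcal G$. By the Cauchy–Schwarz inequality and the variance bounds preceding (9), each $\phi_\ell$ satisfies the three estimates in (9).

We first show that $\mathcal G$ almost determines $q^*$. By (9) and (10),
$$
(y-y^L)'=\nabla_yf^L(z^L)(y-y^L)+F+O_P(L^{-s(1+\kappa)}+L^{1-2s}).
$$
Hence $q^*-\lambda_1\cdot y^L(1)-\xi(0)$ is negligible. Lemma 9 with $\omega'=0$ and the Riemann–Lebesgue lemma give $\operatorname{Cov}(\Xi,\xi(0)\mid f^L)=o_P(\varepsilon^2)$. Therefore
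$$
\int_0^1\lambda^L\cdot\phi_\ell(z^L)\,\mathrm dt=\operatorname{Cov}(Z_\ell,\xi(0)\mid f^L)=o_P(\varepsilon).
$$
It follows that the $\mathcal G$-measurable variable $q_0=\lambda_1\cdot y^L(1)+\int_0^1\lambda^L\cdot f^\perp(z^L)\,\mathrm dt$ satisfies
$$
q_0-q^*=o_P(\varepsilon). \tag{15}
$$

### C.2 Part (a)

For $\zeta\in\mathbb R^M$ let $f_\zeta=f^L+f^\perp+\sum_\ell\zeta_\ell\phi_\ell$. Write the dataset produced by $f_\zeta$ as $q_0\mathbf 1+\varepsilon H(\zeta)$. The map $H$ is $C^1$ and $\mathcal G$-measurable, and $D=q_0\mathbf 1+\varepsilon H(Z)$. We claim that, for every fixed $a$,
$$
\sup_{|\zeta|\le a}|\nabla H(\zeta)-\nabla H(0)|=o_P(1). \tag{16}
$$

Uniformly over this ball and over all runs, Gronwall's inequality puts the stage values for $f_\zeta$ within $O_P(L^{-s})$ of those for $f$. The derivative of the $k$th iterate with respect to $\zeta_\ell$ satisfies a recursion
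$$
u_{k+1}=(I+hT_k)u_k+hd_k,\qquad u_0=0.
$$
Here $T_k=O_P(1)$ is a polynomial in $h$ and the Jacobians of $f_\zeta$ at the stages. The term $d_k=O_P(L^{-s})$ is linear in the values of $\phi_\ell$ at the stages, with coefficients of the same kind. So $u_k=O_P(L^{-s})$.

As $\zeta$ varies, $T_k$ changes by $O_P(L^{1-s}+L^{-s\kappa})=O_P(L^{-\kappa})$, and $d_k$ changes by $O_P(L^{1-2s}+L^{-s-\kappa})$. By Gronwall's inequality the change in $u_k$ is negligible. Summing with the weights (4) proves (16).

By (12) and (15), $H(Z)=\Sigma^{1/2}Z+o_P(1)$. With (16) this gives
$$
H(0)+\big(\nabla H(0)-\Sigma^{1/2}\big)Z=o_P(1).
$$
Since $Z$ is standard normal and independent of both coefficients, both are $o_P(1)$. Thus $\Sigma^{-1/2}H$ tends to the identity in $C^1$ on every ball, in probability. A map close to the identity in this sense is injective on the ball. By change of variables, it alters the Gaussian density there by a factor close to one. Letting the radius grow shows that the law of $D$ given $\mathcal G$ is within $o_P(1)$ of $\mathcal N(q_0\mathbf 1,\varepsilon^2\Sigma)$ in total variation.

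By (14) and (15), this Gaussian law is within $o_P(1)$ of $\mathcal N(q^*\mathbf 1,\varepsilon^2\sigma_n^2I_M)$. Hence
$$
\big\|\operatorname{Law}(q_0,D)-\operatorname{Law}(q_0,\tilde D)\big\|_{\rm TV}\to0. \tag{17}
$$

Let $\Gamma(x,D)$ be measurable, bounded by one and 1-Lipschitz in $x$. In both models $\hat\sigma/\varepsilon$ is bounded away from zero in probability. We may therefore exchange $q^*$ for $q_0$ using (15), apply (17), and exchange back. Uniformly in $\Gamma$,
$$
\mathbb E\,\Gamma(x_D(q^*),D)=\mathbb E\,\Gamma(x_{\tilde D}(q^*),\tilde D)+o(1). \tag{18}
$$
Condition each side on its data, and use (17) again to replace $\tilde D$ by $D$. This yields
$$
\mathbb E\int\Gamma(x_D(q),D)\,(\Pi-\tilde\Pi)(\mathrm dq\mid D)=o(1)
$$
uniformly in $\Gamma$. The supremum defining $\operatorname{dist}_D$ can be restricted to a countable family, so $\Gamma(\cdot,D)$ can be chosen measurably to nearly attain it. This proves (a).

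### C.3 Part (b)

We first check that $q^*$ has a density. The Cameron–Martin space of the prior contains $C_c^\infty$. Choose a countable family of nonzero $\phi\in C_c^\infty$ that is dense for uniform convergence on compact sets. The derivative of $q^*$ in the direction $\phi$ is $\int_0^1\lambda\cdot\phi(z)\,\mathrm dt$, and for each $f$ it is nonzero for some member of the family. On lines parallel to $\phi$, the prior has Gaussian conditional laws and $q^*$ is $C^1$. So, for any null set, the event that $q^*$ lies in it and has nonzero derivative along $\phi$ has probability zero. A union over the family proves the claim.

By compactness, it suffices to consider subsequences along which $\sigma_n$ converges almost surely to a positive limit. Fix $\delta>0$. Approximate this limit by a positive function $\sigma'$ of $f$ with finitely many values, and put $D'=q^*\mathbf 1+\varepsilon\sigma'\tilde Z$. We can arrange that the laws of $(q^*,\tilde D)$ and $(q^*,D')$ are eventually within $\delta$ in total variation.

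Write $\tilde Z=M^{-1/2}G\mathbf 1+Z^\circ$, where $G$ is standard normal and independent of the residual vector $Z^\circ$. Let $s_Z$ be the sample standard deviation of $\tilde Z$. Then $x_{D'}(q^*)=-G/s_Z$, and
$$
\delta_M:=\mathbb E\min\big(2,|G/s_Z-G|\big)\le6\,\mathbb E|s_Z-1|\le6\sqrt{2/(M-1)}.
$$

On each of the finitely many level sets of $\sigma'$, the variable $q^*$ has a density. Translation is continuous in $L^1$. Hence the law of $(\sigma',\tilde Z,q^*+\varepsilon\sigma'M^{-1/2}G)$ approaches that of $(\sigma',\tilde Z,q^*)$ in total variation. Consequently the law of $(G,D')$ is within $o(1)$ of that of $(G,D'')$, where $D''=q^*\mathbf 1+\varepsilon\sigma'Z^\circ$ is independent of $G$.

Now start from the right side of (18). Replace $\tilde D$ by $D'$, then $-G/s_Z$ by $-G$, and then $D'$ by $D''$. Next replace $-G$ by an independent $t_{M-1}$ variable, and finally $D''$ by $D$. Uniformly in $\Gamma$,
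$$
\big|\mathbb E\,\Gamma(x_D(q^*),D)-\mathbb E\,\Gamma(t_{M-1},D)\big|\le2\delta_M+4\delta+o(1).
$$
Choosing $\Gamma$ as in part (a) and letting $\delta\to0$ proves (b). ∎

## D Proof of Theorem 6

### D.1 Upper Bounds

Let $G$ be 1-periodic with $\|G(\cdot+\tau)-G\|_{L^2}\le C|\tau|^\rho$. Parseval's identity on dyadic blocks gives $\sum_{|l|\ge x}|\hat G(l)|^2\le Cx^{-2\rho}$. By (1) and Minkowski's inequality,
$$
\Big(\sum_{n\ge m}\Big|n^{-r}\int_0^1K(nt)G(t)\,\mathrm dt\Big|^2\Big)^{1/2}\le Cm^{-r}\sum_{k\ge1}k^{-r}(km)^{-\rho}\le Cm^{-s}, \tag{19}
$$
where the last step uses $s>1$. For order at least two, we claim that
$$
\sum_{n\ge m}|q(1/n)-P(1/n)|^2\le Cm^{-2s}\qquad\text{for all }m>0. \tag{20}
$$
For $s\ge3/2$ this follows from (2) and (19), since $\kappa\ge1/2$ and $g$ extends to a periodic $\rho$-Hölder function.

For $1<s<3/2$ we take $P=q^*$. Here $r=1$, $Y=y$ and $W=0$. By (8), the defects up to time $t_k$ sum to $U_n(t_k)+O(h^2)$, where $U_n(t)=h\int_0^tK(nu)y''(u)\,\mathrm du$. The function $U_n$ is $O(h)$-Lipschitz, so Gronwall's inequality gives
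$$
|q(1/n)-q^*|\le|U_n(1)|+C\int_0^1|U_n(t)|\,\mathrm dt+Cn^{-2}.
$$
Since $\rho<1/2$, the periodic extension of $y''\mathbf 1_{[0,t]}$ satisfies the hypothesis of (19), uniformly in $t$. Minkowski's inequality then proves (20).

Each value of $n_j$ arises from at most $2^j$ values of $n$, and $n_j\ge2^{-j-1}N$ when $n\ge N$. For $J\ge r+1$, (4) and (20) yield
$$
\Big(\sum_{N\le n<4N}|R(n)-q^*|^2\Big)^{1/2}\le C\sum_{j\ge0}2^{-j(j+1)/2}\,2^{j/2}\,(2^{-j-1}N)^{-s}\le CN^{-s}.
$$
For large $N$, each $n^{(\ell)}$ is uniform on $N$ integers in this range. Dividing by $\sqrt N$ proves (a), with the finitely many remaining values of $N$ absorbed into the constant.

For order one, the first assertion of Proposition 1 and (4) give $|\bar R-q^*|\le CN^{-s}$.

### D.2 Lower Bound for Order One

A first-order method drifts away from the true trajectory, so part of the vector field can be hidden in the gap. After a rigid motion, assume that $y(0)=0$ and $q^*=y_3(1)$. On the unit ball define
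$$
f_\pm(x)=\Big(\eta,\ \eta x_1,\ \pm aN^{-s}\chi(x_1)\,\varphi\big(N(x_2-x_1^2/2)\big),\ 0,\dots,0\Big),
$$
and extend with a fixed smooth cutoff. We choose a small $\eta>0$, then the smooth bump functions $\chi,\varphi$ as below, and then a small $a>0$, all independently of $N$. This ensures that $f_\pm\in\mathcal F_s$, and that the solutions and all stage values stay in the unit ball.

The exact solution has $x_1=\eta t$ and $x_2=x_1^2/2$. At stage $i$ of step $k$, direct summation gives $x_1=\eta(k+c_i)h$ and
$$
x_2-\frac{x_1^2}2=\eta^2h^2\Big[\Big(\sum_jb_jc_j-\frac12\Big)k+\sum_ja_{ij}c_j-\frac{c_i^2}2\Big].
$$
The coefficient of $k$ is nonzero. So there are $n_0$ and $c_0>0$ such that $|x_2-x_1^2/2|\ge c_0/n$ at every stage with $x_1\ge\eta/2$, whenever $n\ge n_0$.

Choose a nonzero $\chi\ge0$, supported in $(\eta/2,\eta)$, that vanishes at the finitely many stage values of $x_1$ arising from $n<n_0$. Choose $\varphi$ supported in $(-c_0/2,c_0/2)$ with $\varphi(0)=1$. Every run with $n\le2N$ then gives the same output for $f_+$ and $f_-$, whereas
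$$
q^*(f_\pm)=\pm aN^{-s}\int_0^1\chi(\eta t)\,\mathrm dt.
$$
By Markov's inequality, an algorithm with expected cost at most $N$ uses at most $2N$ steps on $f_+$ with probability at least $1/2$. On that event it returns the same answer for $f_-$. Its root mean square error is therefore at least $cN^{-s}$ for one of the two fields. ∎
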